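\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{inftheorem}{Informal Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\sep}{\mathrm{sep}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\rep}{\mathrm{rep}}
\newcommand{\egen}{\epsilon_{gen}}

\title{Provable Representation Learning from Videos with Exogenous Noise\\ via Bi-level Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
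\maketitle

\begin{abstract}
Videos are a cheap source of data for control, but they contain no actions, and most of what moves in them is irrelevant.
In the standard model of this situation, the exogenous block MDP, pooled videos are known to be insufficient for learning a representation.
The existing guarantee for videos of two different experts needs deterministic latent dynamics and a fixed initial state.
We solve the problem for arbitrary stochastic latent dynamics, using a bi-level optimization whose inner problem is a min-max game between discriminators.
Suppose that $T$ experts satisfy a task diversity condition with constant $\kappa$ and provide $n\ge2$ videos each.
Then a representation learned from a class $\Phi$ supports, for every reward on latent states, a policy with suboptimality
$\sqrt{\kappa/n}\,\big[(\log|\Phi|/T)^{1/2}+(\log|\Phi|/T)^{1/4}\big]$,
up to factors polynomial in the horizon and the number of latent states.
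No margin or reachability condition is needed.
We prove that this rate is optimal in $n$, $T$, $\kappa$ and $|\Phi|$, and that one video per expert is not enough.
Given the representation, a new task can be solved with a number of episodes that does not depend on $\Phi$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A person who watches several people play an unfamiliar video game soon works out which part of the screen they control, without ever seeing the controller.
The rest of the screen also moves, often more predictably.
What gives the controlled part away is that it moves differently for different players.
Can a learning algorithm use this cue?

We study the question in the exogenous block MDP (Ex-BMDP) of Efroni et al.~\cite{efroni}.
Each frame is generated by a small latent state, which responds to actions, and by an arbitrarily complicated noise process, which does not.
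The goal is to learn from frames alone a representation that is useful for control.
Misra et al.~\cite{misra24} showed that with such noise, learning from a pool of videos can be exponentially harder than learning from trajectories with actions.
Levine, Stone and Zhang~\cite{craft} then gave an algorithm, CRAFT, which succeeds when it has separate datasets from two experts.
Their theorem assumes deterministic latent dynamics, a fixed initial state, a lower bound on the frequency of every latent transition, and a margin between the two policies at every state.
This leaves three questions open.
Can one learn from videos when the latent dynamics are general?
Can many experts replace the margin?
How many videos are needed?

We answer these questions with the bi-level framework that Arora, Du, Kakade, Luo and Saunshi~\cite{arora} developed for multi-task imitation learning.
There, the outer problem selects a representation shared by many experts.
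When actions are hidden, the inner problem is a min-max game with discriminators of the next state, and the analysis rests on the stability of the value of this game.
Their game requires interaction with the environment.
We design one that can be played on the videos alone, and whose value at the true representation is zero whatever the noise.
Our results are as follows.
\begin{itemize}
\item For arbitrary experts and arbitrary latent dynamics, we bound the decoding error of each latent state in terms of how distinctively the experts behave there. The number of videos depends only logarithmically on the horizon.
\item For diverse experts, we remove every margin and reachability condition. The learned representation can reproduce the behavior of every latent policy, and two videos per expert suffice. A matching lower bound determines the trade-off between the number of experts and the number of videos per expert.
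\item With this representation, a new task can be solved online, without resets, in a number of episodes that is polynomial in the latent parameters and independent of the representation class.
\end{itemize}
To our knowledge, these are the first finite-sample guarantees for learning a representation from videos alone in Ex-BMDPs with general latent dynamics.
The guarantees are statistical. We do not give an efficient algorithm for the bi-level problem.

\paragraph{Organization:}
Section~\ref{sec:rel} discusses earlier work and Section~\ref{sec:pre} defines the model.
Section~\ref{sec:bi} presents the framework.
Sections~\ref{sec:arb} and~\ref{sec:div} treat arbitrary and diverse experts, and Section~\ref{sec:rl} applies the representation to reinforcement learning.
Section~\ref{sec:con} concludes. Full proofs are in the appendix.

\section{Related Work}
\label{sec:rel}

Block MDPs without exogenous noise can be learned online \cite{du19,homer}.
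With exogenous noise, polynomial guarantees are known for nearly deterministic latent dynamics \cite{efroni}, and for general dynamics when the learner can reset to earlier observations \cite{resets}.
Islam et al.~\cite{islam} study offline data.
All of these works observe actions.

For videos, Misra et al.~\cite{misra24} prove upper bounds under a margin condition when the noise is independent over time, along with the lower bound mentioned above.
Our impossibility result for one video per expert is a variant of that lower bound.
CRAFT \cite{craft} is the closest work, and the idea of comparing experts to filter exogenous noise is due to its authors.
Its assumptions and ours are not nested.
CRAFT uses only regression and classification oracles, and it can exploit the fixed initial state to decode states whose separation, in the sense of Section~\ref{sec:arb}, is very small.
We show in that section that its type of margin condition no longer suffices when the initial state is random.
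Recent work also learns control-centric representations from action-free datasets with distinct policies \cite{distinct}, studies the identifiability of latent actions from diverse demonstrators \cite{schur}, and analyzes linear latent action models under exogenous noise \cite{lee}.
The use of a dataset index as supervision goes back to nonlinear ICA \cite{tcl}.

The framework of \cite{arora} builds on multi-task representation learning \cite{maurer} and on the min-max approach to imitation from observations \cite{fail}.
Our diversity condition is modeled on those of \cite{tjj,du21}.
Learning a shared structure from very few samples per task is studied in \cite{kong,alia}, and our split-sample estimate of a second moment is of the kind used in \cite{kong}.

We borrow three further ideas.
The convex sets that we attach to latent states are those of Blackwell's comparison of experiments \cite{blackwell}, and our distance between them is in the spirit of Le Cam's deficiency \cite{lecam}.
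Testing a candidate on its common refinement with each rival is the device of Xie and Jiang~\cite{bvft}.
The algorithm of Section~\ref{sec:rl} is optimistic model elimination, as in \cite{witness}.

\section{Preliminaries}
\label{sec:pre}

\paragraph{Exogenous block MDPs:}
There are $S\ge2$ latent states, identified with $[S]$, there are $A$ actions, and the horizon is $H$.
An episode starts at $s_1\sim\nu$ and moves according to $s_{h+1}\sim P_h(\cdot\mid s_h,a_h)$ for $h\in[H]$.
The \emph{noise} $e$ is a random variable with an arbitrary law.
It is drawn afresh in each episode, independently of $s_1$ and of the randomness in the transitions.
The frame at level $h\in[H+1]$ is $x_h=O_h(s_h,e)$.
The usual Ex-BMDP is the special case in which $e$ lists the path of an exogenous Markov chain and the randomness of the emissions.
The learner does not know $\nu$, $P_h$, $O_h$ or the law of $e$.
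It is given a finite class $\Phi$ of maps from frames to $[S]$.

\begin{assumption}[Realizability]
\label{ass:real}
For every $h\in[H+1]$ there is $\phi_h^*\in\Phi$ with $\phi_h^*(O_h(s,e))=s$ for all $s$ and $e$.
\end{assumption}

A \emph{latent policy} $\pi$ draws $a_h\sim\pi_h(\cdot\mid s_h)$.
We write $\nu_h^\pi$ for the law of $s_h$ under $\pi$.
Given a representation $\phi=(\phi_1,\dots,\phi_H)$, the policy $\pi\circ\phi$ draws $a_h\sim\pi_h(\cdot\mid\phi_h(x_h))$.
A task gives rewards $r_h\in\{0,1\}$ whose law depends only on $(h,s_h,s_{h+1})$; rewards in $[0,1]$ reduce to this case by random rounding.
Let $J$ denote the expected total reward and $J^*$ its maximum over all policies.
The maximum is attained by a latent policy, since $e$ affects neither transitions nor rewards.

\paragraph{Videos from multiple experts:}
There are $T$ experts, who follow unknown latent policies.
Each provides $n$ independent videos $(x_1,\dots,x_{H+1})$.
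The learner knows which expert made each video, and sees no actions or rewards.
As in \cite{misra24,craft}, the experts ignore the noise, and the noise has the same law for all of them.\footnote{An uncontrollable feature to which the experts do react can be made part of $s_h$, because the latent dynamics may be stochastic. A common noise law cannot be dispensed with: otherwise the noise could contain an independent copy of each expert's latent process.}

Write $\E_t$ for expectation under expert $t$.
We give $\R^T$ the inner product $\langle v,w\rangle=\frac1T\sum_tv_tw_t$ and the corresponding norm.
For a bounded function $u$ of two frames, define
\[
m_h(u)=\big(\E_t\,u(x_h,x_{h+1})\big)_{t\in[T]}\in\R^T,\qquad N_h(u)=\|m_h(u)\|.
\]
Let $p_h(s,s')\in\R^T$ list the probabilities of the event $\{s_h=s,\,s_{h+1}=s'\}$ under the $T$ experts.

\paragraph{Hausdorff distance:}
For compact convex sets in $\R^T$, let $\dist$ be the Hausdorff distance and $+$ the Minkowski sum.
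For $c,c'\ge0$ we have
\begin{equation}
\label{eq:haus}
\begin{gathered}
\dist(cK,cK')=c\,\dist(K,K'),\qquad cK+c'K=(c+c')K,\\
\dist\Big(\sum_iK_i,\sum_iK_i'\Big)\le\sum_i\dist(K_i,K_i').
\end{gathered}
\end{equation}

\section{Bi-level Optimization Framework}
\label{sec:bi}

Arora et al.~\cite{arora} score a representation by the value of an inner game.
The empirical value of a game is a biased estimate of its true value.
They control it through the following observation.
If $\mathrm{val}$ denotes any fixed sequence of infima and suprema over the arguments of a bounded payoff function, then
\begin{equation}
\label{eq:stable}
|\mathrm{val}(F)-\mathrm{val}(F')|\le\sup|F-F'|.
\end{equation}
Indeed, a single infimum or supremum has this property, and the property is preserved under composition.
Thus the optimal strategies never have to be estimated, and the inner game may be deeply nested.

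Their particular game does not fit our problem.
It resets the environment to the experts' states and plays random actions there.
Its guarantee also contains an inherent Bellman error, which need not be small in an Ex-BMDP, because the backup of a discriminator built on a wrong representation depends on the noise process.
We therefore keep the two levels and change the game.

Call $B_i^\phi=\{x:\phi(x)=i\}$ a \emph{cell} of $\phi$.
A rival $\psi\in\Phi$ cuts this cell into \emph{pieces} $B_i^\phi\cap B_j^\psi$.
At level $h$, our outer problem is
\begin{equation}
\label{eq:outer}
\min_{\phi\in\Phi}L_h(\phi),\qquad
L_h(\phi):=\max_{\psi\in\Phi}\ \max_{i,j\in[S]}\ \ell_h\big(B_i^\phi\cap B_j^\psi,\ B_i^\phi\big).
\end{equation}
Here $\ell_h(B,B')$ is the value of an inner game.
It is small when, up to scale, the experts differ from one another on $B$ in the same way as on $B'$.

\begin{inftheorem}
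Suppose there are sufficiently many diverse experts, with at least two videos each.
Minimize the empirical version of \eqref{eq:outer} and merge cells that look alike.
With high probability, the resulting representation $\hat\phi$ makes $J^*-\max_\pi J(\pi\circ\hat\phi)$ small for all tasks at once.
\end{inftheorem}

The proof establishes three properties of the inner game.
\begin{enumerate}
\item Its value is zero on every piece of a true cell, whatever the noise.
\item Its value can be estimated uniformly, even when no single expert can be estimated.
\item If its value is small, two latent states are confused only when one of them is rare or the experts treat them alike. For diverse experts, such confusions are harmless for control.
\end{enumerate}

\section{Representation Learning from Arbitrary Experts}
\label{sec:arb}

\paragraph{Choice of $\ell_h$:}
We use the discriminators
\[
\cG=\big\{(x,x')\mapsto f(\psi(x),\psi'(x'))\ :\ \psi,\psi'\in\Phi,\ f:[S]^2\to[0,1]\big\}.
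\]
For a set $B$ of frames, let $\one_Bg$ denote the function $(x,x')\mapsto\one\{x\in B\}\,g(x,x')$.
Define
\begin{equation}
\label{eq:inner}
\ell_h(B,B')=\inf_{\lambda\in[0,1]}\max\Big\{\sup_{g\in\cG}\inf_{g'\in\cG}N_h(\one_Bg-\lambda\one_{B'}g'),\ \ \sup_{g'\in\cG}\inf_{g\in\cG}N_h(\one_Bg-\lambda\one_{B'}g')\Big\}.
\end{equation}
The minimizing player announces a scale $\lambda$.
The maximizing player applies a discriminator on one of the two sets.
The minimizing player must then find a discriminator on the other set that gives every expert the same score, after scaling.
The norm $N_h(u)=\max_{\|w\|\le1}\frac1T\sum_tw_t\E_tu$ is one more maximization, with a task-specific weight for each expert.

\paragraph{Learning $\phi_h$ from samples:}
Let $n\ge2$, and take two disjoint groups of $\lfloor n/2\rfloor$ videos from each expert.
Let $\hat m_h^{1}(u)$ and $\hat m_h^{2}(u)$ be the corresponding empirical versions of $m_h(u)$, and put
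\[
\hat N_h(u)=\sqrt{\max\{0,\langle\hat m_h^{1}(u),\hat m_h^{2}(u)\rangle\}}.
\]
Define $\hat\ell_h$ and $\hat L_h$ by using $\hat N_h$ in place of $N_h$.
For $\delta\in(0,1)$, set
\[
\Lambda=8\ln|\Phi|+3S^2+\ln\frac{4H}{\delta},\qquad
\egen=\frac{13}{\sqrt n}\left(\frac{\Lambda}{T}+\sqrt{\frac{\Lambda}{T}}\right)^{1/2}.
\]
At each level $h\in[H]$ the learner does the following.
\begin{enumerate}
\item \emph{Minimize.} Choose $\phi_h^\circ\in\arg\min_{\phi\in\Phi}\hat L_h(\phi)$, and let $B_1,\dots,B_S$ be its cells.
\item \emph{Merge.} Draw an arc $i\to i'$ between distinct labels whenever $\hat\ell_h(B_i,B_{i'})\le9S\egen$.
Choose $R\subseteq[S]$ with no arc between its members, such that every label $i$ has a directed path of length at most two to some $\rep(i)\in R$.
Output $\hat\phi_h=\rep\circ\phi_h^\circ$.
\end{enumerate}
Every finite directed graph has such a set $R$, by a theorem of Chv\'atal and Lov\'asz~\cite{cl}.
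The merge is needed because \eqref{eq:outer} does not penalize splitting a latent state according to the noise.

\paragraph{Evaluating the representation:}
The \emph{profile} of a latent state is the convex set
\[
K_{h,s}=\Big\{\sum_{s'}f(s')\,p_h(s,s')\ :\ f\in[0,1]^S\Big\}\subset\R^T.
\]
Its \emph{separation} is
\[
\sep_h(s)=\min_{\tilde s\ne s}\ \inf_{c\ge0}\ \dist(K_{h,s},\,cK_{h,\tilde s}).
\]
For two experts, $K_{h,s}$ is the ROC region for guessing the expert from the successor of $s$, with each axis scaled by that expert's probability of visiting $s$.
So two states visited by both experts have non-proportional profiles if they are visited in different proportions, or if their ROC regions differ.

\begin{theorem}
\label{thm:arb}
Under Assumption~\ref{ass:real}, for any $T$ experts and any $n\ge2$, the following holds with probability at least $1-\delta$.
There are permutations $\sigma_1,\dots,\sigma_H$ of $[S]$ such that the decoding errors
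$\err_h(s):=\Pr_e\big[\sigma_h(\hat\phi_h(O_h(s,e)))\ne s\big]$ satisfy
\[
\sep_h(s)\cdot\err_h(s)\le26S^2\egen\qquad\text{for all }h\in[H],\ s\in[S].
\]
\end{theorem}

Substituting $T=2$ gives a sample complexity bound for two experts.

\begin{corollary}
Let $T=2$ and $\gamma,\epsilon\in(0,1)$.
If $n\ge cS^4\Lambda/(\gamma^2\epsilon^2)$ for a universal constant $c$, then with probability at least $1-\delta$, every state with $\sep_h(s)\ge\gamma$ has $\err_h(s)\le\epsilon$.
\end{corollary}

\paragraph{Discussion:}
The theorem places no condition on the latent dynamics, and the learner need not know the separations.
Each level is solved on its own, so errors do not propagate and $H$ enters only through a logarithm.

When the initial state is random, it is not enough that the experts prefer different successors at every state, which is the type of condition used by CRAFT.
To see this, let states and actions be signs, with $s_1$ uniform and $s_{h+1}=a_hs_h$.
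Expert $t$ plays $-1$ with a probability $\beta_t$ that does not depend on the state, and the $\beta_t$ are distinct.
Let $e\in\{\pm1\}^M$ be uniform subject to $e_k=1$, let $x_h=s_he$, and let $\Phi$ consist of the coordinate maps.
The true representation is coordinate $k$.
However, $x_1$ is uniform and $x_{h+1}=a_hx_h$, so the law of the videos does not depend on $k$.
In this example the two states have equal profiles.

\subsection{Proof sketch}
Fix a level and omit it from the notation.
For a set $B$ of frames, let
\[
K(B)=\{m(\one_Bg):g\in\cG\},\qquad q(B\mid s)=\Pr_e[O(s,e)\in B].
\]
A single discriminator may depend on the noise in a complicated way.
The first lemma says that the set of all their scores has a simple form.

\begin{lemma}
\label{lem:profile}
For every set $B$ of frames, $K(B)=\sum_sq(B\mid s)K_s$. Moreover,
\[
\ell(B,B')=\min_{\lambda\in[0,1]}\dist(K(B),\lambda K(B')),\qquad L(\phi^*)=0.
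\]
\end{lemma}

Let $\cB$ be the family of all sets $B_i^\phi\cap B_j^\psi$ with $\phi,\psi\in\Phi$. It contains every cell.
The second lemma follows from \eqref{eq:stable} and a bound on the payoffs.

\begin{lemma}
\label{lem:gen}
With probability at least $1-\delta$, we have $|\hat\ell_h(B,B')-\ell_h(B,B')|\le\egen$ for all $h\in[H]$ and $B,B'\in\cB$.
\end{lemma}

Together they give $L(\phi^\circ)\le2\egen$.
We then take the true representation as the rival.
Every piece of a cell of $\phi^\circ$ is nearly a scaled copy of the cell, so the states that share a cell have nearly proportional profiles.
The merge preserves this property and leaves at most one label for each latent state.

\begin{lemma}
\label{lem:conf}
On the event of Lemma~\ref{lem:gen}, at each level there are a permutation $\sigma$ and numbers $c(s,\tilde s)\ge0$ such that
$Q(s,\tilde s):=\Pr_e[\sigma(\hat\phi(O(s,e)))=\tilde s]$ satisfies
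\[
\sum_{\tilde s}\dist\big(Q(s,\tilde s)K_s,\ c(s,\tilde s)K_{\tilde s}\big)\le26S^2\egen\qquad\text{for every }s.
\]
\end{lemma}

Each term with $\tilde s\ne s$ is at least $Q(s,\tilde s)\,\sep(s)$, which gives the theorem.
The details are in Appendix~\ref{app:arb}.

\section{Representation Learning from Diverse Experts}
\label{sec:div}

Separation depends on the dynamics as well as on the experts, and it can vanish for every choice of experts.
For example, two initial states at which actions have no effect always have proportional profiles.
We now show that for diverse experts, the states that cannot be decoded are states that do not need to be decoded.

\begin{assumption}[Diversity]
\label{ass:div}
For every $h\in[H]$, every $f:[S]^2\to\R$ and every latent policy $\pi$,
\[
\big(\E^\pi f(s_h,s_{h+1})\big)^2\le\frac{\kappa}{T}\sum_{t=1}^T\big(\E_tf(s_h,s_{h+1})\big)^2 .
\]
\end{assumption}

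The assumption says that the experts' transition frequencies span those of all latent policies.
It does not restrict the environment.
In any latent MDP, take for each level a barycentric spanner \cite{ak} of the possible laws of $(s_h,s_{h+1})$.
This is a list of $S^2$ policies whose laws express all the others with coefficients in $[-1,1]$.
By Cauchy--Schwarz, these $HS^2$ experts satisfy the assumption with $\kappa=HS^4$.
The experts may also be drawn i.i.d., as in \cite{arora}.
If their distribution satisfies the inequality with an expectation in place of the average, then by the matrix Chernoff bound \cite{tropp}, a sample of $T\ge8\kappa\ln(HS^2/\delta)$ experts satisfies it with constant $2\kappa$, with probability at least $1-\delta$.

The learner is the same as before, and it does not need to know $\kappa$.

\begin{theorem}
\label{thm:div}
Let Assumptions~\ref{ass:real} and~\ref{ass:div} hold, let $n\ge2$, and put
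\[
\zeta=52\,HS^3\sqrt\kappa\,\egen .
\]
On the event of Lemma~\ref{lem:gen}, which has probability at least $1-\delta$, the following holds for the permutations $\sigma=(\sigma_h)$ of Theorem~\ref{thm:arb}.
For every latent policy $\pi$, the laws of $(e,s_1,\dots,s_{H+1})$ under $\pi$ and under $\pi\circ\sigma\circ\hat\phi$ are within total variation distance $\zeta$.
In particular, for all tasks simultaneously,
\[
J^*-\max_\pi J(\pi\circ\hat\phi)\le H\zeta .
\]
\end{theorem}

\begin{corollary}
In the setting of Theorem~\ref{thm:div}, let $\Gamma=\kappa H^4S^6/\epsilon^2$.
There is a universal constant $c$ such that if
\[
T\ge c\,\Lambda\max\left\{\frac{\Gamma}{n},\frac{\Gamma^2}{n^2}\right\},
\]
then with probability at least $1-\delta$, every task has an $\epsilon$-optimal policy of the form $\pi\circ\hat\phi$.
\end{corollary}

Both terms are necessary, even for learners that output a much larger representation from outside $\Phi$.

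\begin{theorem}
\label{thm:lower}
Let $M\ge256$, $\kappa\ge8$ and $n\ge1$, and let $T\ge64$ be even.
Consider any algorithm, possibly randomized, that maps the videos to a function $\hat\phi_1$ on frames with at most $\exp(\sqrt M/8)$ values.
There are an instance with $H=1$, $S=A=2$ and $|\Phi|=M$ that satisfies Assumptions~\ref{ass:real} and~\ref{ass:div}, and a task, with the following property.
With probability at least $1/4$, every policy that sees $x_1$ only through $\hat\phi_1$ has
\[
J^*-J\ \ge\ \frac14\min\left\{1,\ \sqrt{\frac{\kappa}{32n}}\,\max\left\{\Big(\frac{\ln M}{T}\Big)^{1/2},\Big(\frac{\ln M}{T}\Big)^{1/4}\right\}\right\}.
\]
If $n=1$, the right-hand side can be replaced by $1/4$.
\end{theorem}

\paragraph{Discussion:}
For fixed $S$, $H$ and $\delta$, the two theorems match up to a constant for every $n\ge2$.
When $n\gtrsim\kappa/\epsilon^2$, only the total number of videos matters, and $nT\asymp\kappa\log|\Phi|/\epsilon^2$ videos are necessary and sufficient.
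For smaller $n$, what matters is the number of pairs of videos by the same expert, and the requirement is $n^2T\asymp\kappa^2\log|\Phi|/\epsilon^4$.
With $n=1$ there are no such pairs, and no number of experts is enough.
We have not optimized the powers of $S$ and $H$.

The guarantee is for rewards that depend on latent states.
This cannot be avoided: if actions have no effect on transitions, the videos do not depend on the experts, and so cannot reveal a state on which the reward of an action depends.
Both theorems are proved in Appendix~\ref{app:div}.

\section{Policy Optimization with the Learned Representation}
\label{sec:rl}

Theorem~\ref{thm:div} shows that a good policy on top of $\hat\phi$ exists.
To find it, the agent must interact with the environment, since the videos do not say what the actions do.
The labels $\hat\phi_h(x_h)$ need not form a Markov process, because they may track the noise at states where actions have no effect.
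We show that their one-step statistics nevertheless agree, approximately and under every policy $\pi\circ\hat\phi$, with those of a single tabular MDP.

\begin{theorem}
\label{thm:rl}
In the setting of Theorem~\ref{thm:div}, suppose the event of Lemma~\ref{lem:gen} holds and $\zeta\le\epsilon/(100H^2SA)$, where $\epsilon\in(0,1)$.
There is an online algorithm that observes only the labels $\hat\phi_h(x_h)$ and the rewards, and that for any task returns a policy with $J\ge J^*-\epsilon$, with probability at least $1-\delta$, after
\[
\tilde O\big(H^5S^5A^4/\epsilon^2\big)
\]
episodes. The notation hides only logarithms of $H$, $S$, $A$, $1/\epsilon$ and $1/\delta$.
\end{theorem}

Thus the whole dependence on $\Phi$ is paid for with videos.
The proof is in Appendix~\ref{app:rl}.

\section{Conclusion}
\label{sec:con}

For diverse experts, knowing which videos were made by the same expert is enough to filter exogenous noise under arbitrary latent dynamics.
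A bi-level objective with a min-max inner game attains the optimal trade-off between experts and videos, and its output makes reinforcement learning essentially tabular.
Two questions remain.
One is whether the same rate can be attained with standard regression oracles.
The other is the optimal dependence on the horizon and the number of latent states.

\begin{thebibliography}{99}
\small
\bibitem{alia} M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro and J. Ullman. Metalearning with very few samples per task. \emph{COLT}, 2024.
\bibitem{arora} S. Arora, S. S. Du, S. Kakade, Y. Luo and N. Saunshi. Provable representation learning for imitation learning via bi-level optimization. \emph{ICML}, 2020. arXiv:2002.10544.
\bibitem{ak} B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. \emph{Journal of Computer and System Sciences}, 2008.
\bibitem{blackwell} D. Blackwell. Comparison of experiments. \emph{Second Berkeley Symposium on Mathematical Statistics and Probability}, 1951.
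\bibitem{cl} V. Chv\'atal and L. Lov\'asz. Every directed graph has a semi-kernel. \emph{Hypergraph Seminar}, Lecture Notes in Mathematics 411, 1974.
\bibitem{distinct} Control-centric representation learning using action-free datasets with distinct policies. arXiv:2612.09957, 2026.
\bibitem{du21} S. S. Du, W. Hu, S. Kakade, J. D. Lee and Q. Lei. Few-shot learning via learning the representation, provably. \emph{ICLR}, 2021.
\bibitem{du19} S. S. Du, A. Krishnamurthy, N. Jiang, A. Agarwal, M. Dud\'ik and J. Langford. Provably efficient RL with rich observations via latent state decoding. \emph{ICML}, 2019.
\bibitem{efroni} Y. Efroni, D. Misra, A. Krishnamurthy, A. Agarwal and J. Langford. Provably filtering exogenous distractors using multistep inverse dynamics. \emph{ICLR}, 2022.
\bibitem{tcl} A. Hyv\"arinen and H. Morioka. Unsupervised feature extraction by time-contrastive learning and nonlinear ICA. \emph{NeurIPS}, 2016.
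\bibitem{islam} R. Islam et al. Principled offline RL in the presence of rich exogenous information. \emph{ICML}, 2023.
\bibitem{kong} W. Kong, R. Somani, Z. Song, S. Kakade and S. Oh. Meta-learning for mixed linear regression. \emph{ICML}, 2020.
\bibitem{lecam} L. Le Cam. Sufficiency and approximate sufficiency. \emph{Annals of Mathematical Statistics}, 1964.
\bibitem{lee} J. M. Lee, T. Cho, L. Zhao and J. Lee. Why latent actions fail, and how to prevent it. arXiv:2605.20223, 2026.
\bibitem{craft} A. Levine, P. Stone and A. Zhang. Offline action-free learning of Ex-BMDPs by comparing diverse datasets. \emph{Reinforcement Learning Conference}, 2025.
\bibitem{maurer} A. Maurer, M. Pontil and B. Romera-Paredes. The benefit of multitask representation learning. \emph{JMLR}, 2016.
\bibitem{resets} Z. Mhammedi, D. J. Foster and A. Rakhlin. The power of resets in online reinforcement learning. \emph{NeurIPS}, 2024.
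\bibitem{homer} D. Misra, M. Henaff, A. Krishnamurthy and J. Langford. Kinematic state abstraction and provably efficient rich-observation reinforcement learning. \emph{ICML}, 2020.
\bibitem{misra24} D. Misra, A. Saran, T. Xie, A. Lamb and J. Langford. Towards principled representation learning from videos for reinforcement learning. \emph{ICLR}, 2024.
\bibitem{schur} F. Schur. Identifying latent actions and dynamics from offline data via demonstrator diversity. Preprint, 2026.
\bibitem{witness} W. Sun, N. Jiang, A. Krishnamurthy, A. Agarwal and J. Langford. Model-based RL in contextual decision processes: PAC bounds and exponential improvements over model-free approaches. \emph{COLT}, 2019.
\bibitem{fail} W. Sun, A. Vemula, B. Boots and J. A. Bagnell. Provably efficient imitation learning from observation alone. \emph{ICML}, 2019.
\bibitem{tjj} N. Tripuraneni, M. I. Jordan and C. Jin. On the theory of transfer learning: the importance of task diversity. \emph{NeurIPS}, 2020.
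\bibitem{tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 2012.
\bibitem{bvft} T. Xie and N. Jiang. Batch value-function approximation with only realizability. \emph{ICML}, 2021.
\end{thebibliography}

\newpage
\appendix

\section{Proofs for Arbitrary Experts}
\label{app:arb}

We prove Lemmas~\ref{lem:profile}--\ref{lem:conf} and then Theorem~\ref{thm:arb}.
The level $h$ is fixed and is omitted where possible.

\begin{proof}[\bf Proof of Lemma~\ref{lem:profile}]
Under every expert, $(s_h,s_{h+1})$ is independent of $e$.
Hence for every bounded $u$,
\begin{equation}
\label{eq:span}
m(u)=\sum_{s,s'}\bar u(s,s')\,p(s,s'),\qquad\text{where }\ \bar u(s,s')=\E_e\,u\big(O_h(s,e),O_{h+1}(s',e)\big).
\end{equation}
If $u=\one_Bg$ with $g\in\cG$, then $0\le\bar u(s,s')\le q(B\mid s)$.
So $\bar u(s,s')=q(B\mid s)f(s,s')$ for some $f:[S]^2\to[0,1]$, and $m(u)\in\sum_sq(B\mid s)K_s$.

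Conversely, every element of this sum has the form $\sum_{s,s'}q(B\mid s)f(s,s')p(s,s')$ for such an $f$.
It equals $m(\one_Bg)$ for $g(x,x')=f(\phi_h^*(x),\phi_{h+1}^*(x'))$, which belongs to $\cG$.
This proves the formula for $K(B)$. In particular, $K(B)$ is compact and convex.

Since $m$ is linear, the maximum in \eqref{eq:inner} is $\dist(K(B),\lambda K(B'))$.
This is continuous in $\lambda$, so the infimum over $\lambda$ is attained.
Finally, let $B'$ be the cell of $\phi^*$ with label $s$, and let $B\subseteq B'$.
Then $K(B')=K_s$ and $K(B)=q(B\mid s)K_s$.
The choice $\lambda=q(B\mid s)$ gives $\ell(B,B')=0$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:gen}]
Put $\Delta=\egen/13$, so that $\Delta^2=\frac1n\big(\Lambda/T+\sqrt{\Lambda/T}\big)$.
Let $\cU$ be the set of functions $\one_Bg$ with $B\in\cB$ and with $g\in\cG$ given by a $\{0,1\}$-valued $f$.
Then
\[
|\cU|\le S^2|\Phi|^42^{S^2}\le|\Phi|^44^{S^2}.
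\]
For $b\in\{1,2\}$, let $\xi^b(u)=\hat m^b(u)-m(u)$, which is linear in $u$.
For $u\in\cU$, Hoeffding's lemma shows that the coordinate $\xi^b_t(u)$ is centered and sub-Gaussian with variance proxy $1/(4\lfloor n/2\rfloor)\le1/n$.
Coordinates with different pairs $(b,t)$ are independent.

\emph{Linear terms.}
Let $W\subseteq\R^T$ be the span of the vectors $p(s,s')$, and let $\Pi$ be the orthogonal projection onto $W$.
We have $\dim W\le S^2$, and $m(u)\in W$ for all $u$ by \eqref{eq:span}.
For a unit vector $w$ and $u\in\cU$, the variable $\langle w,\xi^b(u)\rangle$ is sub-Gaussian with variance proxy $1/(nT)$.
It therefore exceeds $\sqrt{2\Lambda/(nT)}$ with probability at most $\exp(-\Lambda)$.
Take a $1/2$-net of the unit sphere of $W$ with at most $5^{S^2}$ points.
Except with probability $2|\cU|5^{S^2}\exp(-\Lambda)$,
\begin{equation}
\label{eq:lin}
\|\Pi\xi^b(u)\|\le2\sqrt{2\Lambda/(nT)}\le3\Delta\qquad\text{for all }u\in\cU,\ b\in\{1,2\}.
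\end{equation}

\emph{Bilinear term.}
Let $X,Y$ be independent and sub-Gaussian with variance proxy $1$, and let $Z$ be an independent standard normal variable.
For $\theta^2\le1/2$,
\[
\E\exp(\theta XY)\le\E\exp(\theta^2Y^2/2)=\E\exp(\theta ZY)\le\E\exp(\theta^2Z^2/2)=(1-\theta^2)^{-1/2}\le\exp(\theta^2).
\]
Apply this to $X_t=\sqrt n\,\xi^1_t(u)$ and $Y_t=\sqrt n\,\xi^2_t(v)$ with $u,v\in\cU$.
For $\theta=\min\{\sqrt{\Lambda/T},1/\sqrt2\}$, the Chernoff bound gives
\[
\Big|\sum_tX_tY_t\Big|\le\theta T+\Lambda/\theta\le2\sqrt{\Lambda T}+2\Lambda
\]
with probability at least $1-2\exp(-\Lambda)$.
Divide by $nT$. Except with probability $2|\cU|^2\exp(-\Lambda)$,
\begin{equation}
\label{eq:bil}
|\langle\xi^1(u),\xi^2(v)\rangle|\le2\Delta^2\qquad\text{for all }u,v\in\cU.
\end{equation}
The probability that \eqref{eq:lin} or \eqref{eq:bil} fails at some level is at most $4H|\Phi|^820^{S^2}\exp(-\Lambda)\le\delta$.

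\emph{Payoffs and values.}
Let $u=\one_Bg-\lambda\one_{B'}g'$ be any function that occurs in \eqref{eq:inner}, with $B,B'\in\cB$.
A $[0,1]$-valued $f$ is a convex combination of $\{0,1\}$-valued ones.
So $u$ is a linear combination of elements of $\cU$, with coefficients whose absolute values sum to at most $2$.
By linearity, $\|\Pi\xi^b(u)\|\le6\Delta$ and $|\langle\xi^1(u),\xi^2(u)\rangle|\le8\Delta^2$.
Since $m(u)\in W$,
\[
\langle\hat m^1(u),\hat m^2(u)\rangle-N(u)^2=\langle m(u),\Pi\xi^1(u)+\Pi\xi^2(u)\rangle+\langle\xi^1(u),\xi^2(u)\rangle .
\]
Taking the positive part can only move the estimate closer to $N(u)^2$.
Therefore
\[
|\hat N(u)^2-N(u)^2|\le12\Delta N(u)+8\Delta^2.
\]
Let $D=|\hat N(u)-N(u)|$, and suppose $D>0$.
Dividing by $\hat N(u)+N(u)\ge\max\{N(u),D\}$ gives $D\le12\Delta+8\Delta^2/D$.
Hence $D\le13\Delta=\egen$.
The lemma now follows from \eqref{eq:stable}.
\end{proof}

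\begin{proof}[\bf Proof of Lemma~\ref{lem:conf}]
Write $\varepsilon=\egen$.
By Lemmas~\ref{lem:profile} and~\ref{lem:gen},
\[
L(\phi^\circ)\le\hat L(\phi^\circ)+\varepsilon\le\hat L(\phi^*)+\varepsilon\le2\varepsilon .
\]
Let $q_{is}=q(B_i\mid s)$, where $B_1,\dots,B_S$ are the cells of $\phi^\circ$.
By Lemma~\ref{lem:profile}, $K(B_i\cap B_s^{\phi^*})=q_{is}K_s$.
Taking the rival $\psi=\phi^*$ in \eqref{eq:outer}, we obtain $\lambda_{is}\in[0,1]$ with
\begin{equation}
\label{eq:piece}
\dist\big(q_{is}K_s,\ \lambda_{is}K(B_i)\big)\le2\varepsilon\qquad\text{for all }i,s .
\end{equation}

\emph{Each cell resembles one latent state.}
Let $\tau(i)$ be a state $s$ that maximizes $\lambda_{is}$.
Put $\omega_{is}=\lambda_{is}/\lambda_{i\tau(i)}\in[0,1]$, with the convention $0/0=0$, so that $\omega_{is}\lambda_{i\tau(i)}=\lambda_{is}$.
Apply \eqref{eq:piece} to $s$ and to $\tau(i)$, and scale the second inequality by $\omega_{is}$. This gives
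\[
\dist\big(q_{is}K_s,\ \omega_{is}q_{i\tau(i)}K_{\tau(i)}\big)\le4\varepsilon .
\]
Sum over $s$ using \eqref{eq:haus} and Lemma~\ref{lem:profile}.
With $c_i=q_{i\tau(i)}\sum_s\omega_{is}$, we get
\begin{equation}
\label{eq:cell}
\dist\big(K(B_i),\ c_iK_{\tau(i)}\big)\le4S\varepsilon .
\end{equation}

\emph{Distinct members of $R$ resemble distinct states.}
Suppose $i\ne i'$ and $\tau(i)=\tau(i')$, and name the labels so that $c_i\le c_{i'}$.
With $\lambda=c_i/c_{i'}$, inequality \eqref{eq:cell} for $i$ and $i'$ gives $\ell(B_i,B_{i'})\le8S\varepsilon$.
Then $\hat\ell(B_i,B_{i'})\le9S\varepsilon$, so the graph has the arc $i\to i'$.
As $R$ contains no arc, $\tau$ is injective on $R$.
Let $\sigma$ be a permutation of $[S]$ that agrees with $\tau$ on $R$.

\emph{Each piece resembles the state to which it is assigned.}
Every arc $i\to i'$ has $\ell(B_i,B_{i'})\le10S\varepsilon$.
The function $\ell$ satisfies the triangle inequality, because for $\lambda,\lambda'\in[0,1]$,
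\[
\dist(K,\lambda\lambda'K'')\le\dist(K,\lambda K')+\lambda\,\dist(K',\lambda'K'').
\]
Hence there is $\lambda_i'\in[0,1]$ with $\dist(K(B_i),\lambda_i'K(B_{\rep(i)}))\le20S\varepsilon$.
Combine this with \eqref{eq:piece}, and with \eqref{eq:cell} for the label $\rep(i)$.
For $c_{is}=\lambda_{is}\lambda_i'c_{\rep(i)}$, we obtain
\begin{equation}
\label{eq:final}
\dist\big(q_{is}K_s,\ c_{is}K_{\sigma(\rep(i))}\big)\le2\varepsilon+20S\varepsilon+4S\varepsilon\le26S\varepsilon .
\end{equation}
Now $Q(s,\tilde s)$ is the sum of $q_{is}$ over the labels $i$ with $\sigma(\rep(i))=\tilde s$.
Let $c(s,\tilde s)$ be the sum of $c_{is}$ over the same labels.
Summing \eqref{eq:final} over the $S$ labels and using \eqref{eq:haus} proves the lemma.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:arb}]
Work on the event of Lemma~\ref{lem:gen}.
If $\tilde s\ne s$ and $Q(s,\tilde s)>0$, then
\[
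\dist\big(Q(s,\tilde s)K_s,\ c(s,\tilde s)K_{\tilde s}\big)
=Q(s,\tilde s)\,\dist\Big(K_s,\ \frac{c(s,\tilde s)}{Q(s,\tilde s)}K_{\tilde s}\Big)\ge Q(s,\tilde s)\,\sep(s).
\]
Since $\err(s)=\sum_{\tilde s\ne s}Q(s,\tilde s)$, the theorem follows from Lemma~\ref{lem:conf}.
\end{proof}

\section{Proofs for Diverse Experts}
\label{app:div}

\subsection{Proof of Theorem~\ref{thm:div}}
Define the reachability of a state and the influence of the action taken there by
\[
\rho_h(s)=\max_\pi\nu_h^\pi(s),\qquad
\alpha_h(s)=\max_{a,b}\mathrm{TV}\big(P_h(\cdot\mid s,a),P_h(\cdot\mid s,b)\big).
\]

\begin{lemma}
\label{lem:sep}
Under Assumption~\ref{ass:div}, $\rho_h(s)\,\alpha_h(s)\le2\sqrt\kappa\,\sep_h(s)$ for all $h$ and $s$.
\end{lemma}

\begin{proof}
Choose actions $a,b$ and a set $Y\subseteq[S]$ with $P_h(Y\mid s,a)-P_h(Y\mid s,b)=\alpha_h(s)$.
Fix $\tilde s\ne s$ and $c\ge0$, and let $D=\dist(K_{h,s},cK_{h,\tilde s})$.
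The vector $\sum_{s'\in Y}p_h(s,s')$ lies in $K_{h,s}$, so it is within distance $D$ of $cK_{h,\tilde s}$.
That is, there is $f'\in[0,1]^S$ such that
\[
f(s_h,s_{h+1}):=\one\{s_h=s,\ s_{h+1}\in Y\}-c\,\one\{s_h=\tilde s\}f'(s_{h+1})
\]
satisfies $\frac1T\sum_t(\E_tf)^2\le D^2$.
By Assumption~\ref{ass:div}, $|\E^\pi f|\le\sqrt\kappa D$ for every latent policy $\pi$.

Take two latent policies $\pi^a,\pi^b$ that reach $s$ at level $h$ with probability $\rho_h(s)$, play $a$ and $b$ there respectively, and agree everywhere else.
The second term of $f$ has the same expectation under both. Therefore
\[
\rho_h(s)\alpha_h(s)=\E^{\pi^a}f-\E^{\pi^b}f\le2\sqrt\kappa D .
\]
Take the infimum over $\tilde s$ and $c$.
\end{proof}

We now prove the theorem.
Fix a latent policy $\pi$ and condition on $e$.
Under both $\pi$ and $\pi\circ\sigma\circ\hat\phi$, the latent states form a Markov chain with initial law $\nu$.
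The two transition laws at $(h,s)$ are mixtures of the laws $P_h(\cdot\mid s,a)$, so they are within total variation distance $\alpha_h(s)$.
They coincide if $\sigma_h(\hat\phi_h(O_h(s,e)))=s$.
Couple the chains maximally at each step until they first differ.
The first chain has marginals $\nu_h^\pi$, whatever the value of $e$.
So the probability that the chains ever differ is at most
\[
\sum_{h,s}\nu_h^\pi(s)\,\alpha_h(s)\,\one\{\sigma_h(\hat\phi_h(O_h(s,e)))\ne s\}.
\]
Average over $e$, and apply Lemma~\ref{lem:sep} and Theorem~\ref{thm:arb}. The total variation distance is at most
\[
\sum_{h,s}\rho_h(s)\alpha_h(s)\err_h(s)\le2\sqrt\kappa\sum_{h,s}\sep_h(s)\err_h(s)\le52HS^3\sqrt\kappa\,\egen=\zeta .
\]
The expected total reward given the latent path lies in $[0,H]$.
Applying the bound to an optimal latent policy gives the second claim, since $\pi\circ\sigma$ is again a table from $[S]$ to action distributions. \qed

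\subsection{Proof of Theorem~\ref{thm:lower}}
Put
\[
z=\frac{\ln M}{T},\qquad\beta=\sqrt{8/\kappa},\qquad
\alpha=\min\left\{1,\ \frac{1}{2\beta}\sqrt{\frac{\max\{z,\sqrt z\}}{n}}\right\}.
\]
If $n=1$, take $\alpha=1$ instead.
In both cases the claimed bound is $\alpha/4$. Let $\gamma=\alpha\beta\le1$.

\emph{The instances.}
States and actions are signs.
The state $s_1$ is uniform, and $\E[s_2\mid s_1,a_1]=\alpha s_1a_1$.
The reward is $\one\{s_2=1\}$, so $J^*=(1+\alpha)/2$.
Frames lie in $\{\pm1\}^M$, and $\Phi$ consists of the coordinate maps.
For a hidden index $k\in[M]$, coordinate $k$ of the first frame is $s_1$, and its other coordinates are independent uniform signs.
Every coordinate of the second frame equals $s_2$.
Assumption~\ref{ass:real} holds.
In the rest of this proof, $x$ denotes the first frame and $x_j$ its $j$-th coordinate. Note that $x$ is uniform for every $k$.

Each expert has a hidden sign $\xi_t$.
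The first $T/2$ experts have $\E_t[a_1\mid s_1]=\beta\xi_t$, and the others have $\E_t[a_1\mid s_1]=\beta\xi_ts_1$.
We draw $k$ and the signs uniformly and independently.

\emph{Diversity.}
A latent policy has $\E[a_1\mid s_1]=v_1+v_2s_1$ with $|v_1|+|v_2|\le1$.
For any $f$, the expectation $\E^\pi f(s_1,s_2)$ is an affine function $c_0+c_1v_1+c_2v_2$.
Its square is at most $2(c_0^2+c_1^2+c_2^2)$.
Suppose the average sign in each half of the experts has absolute value at most $1/2$. Then
\[
\frac1T\sum_t(\E_tf)^2\ge\frac14(c_0^2+\beta^2c_1^2)+\frac14(c_0^2+\beta^2c_2^2)\ge\frac{\beta^2}{4}(c_0^2+c_1^2+c_2^2),
\]
so Assumption~\ref{ass:div} holds with constant $8/\beta^2=\kappa$.
By Chebyshev's inequality, the supposition fails with probability at most $16/T\le1/4$.

\emph{Information in the videos.}
The law of the videos of the last $T/2$ experts does not depend on $k$.
Given $k$, the videos $(x^{i},s_2^{i})_{i\le n}$ of any other expert have density
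\[
\E_\xi\prod_{i=1}^n\big(1+\gamma\xi\,x^i_ks_2^i\big)
\]
with respect to the uniform law, where $\xi$ is a uniform sign.
The second moment of this density is
\[
\tfrac12\big[(1+\gamma^2)^n+(1-\gamma^2)^n\big]\le\cosh(n\gamma^2).
\]
The Kullback--Leibler divergence from the uniform law is at most the logarithm of this second moment.
The experts are independent given $k$, so the mutual information $I$ between $k$ and the videos is at most $T/2$ times this logarithm.
For $n=1$ the second moment equals $1$, so $I=0$.
For $n\ge2$ we have $n\gamma^2\le\frac14\max\{z,\sqrt z\}$, and hence
\[
I\le\frac T2\min\{n\gamma^2,\ n^2\gamma^4\}\le\frac{Tz}{8}=\frac18\ln M .
\]

\emph{A good representation nearly identifies $k$.}
For a fixed function $\hat\phi_1$ and a fresh uniform $x$, let
\[
\mathcal{L}=\Big\{j\in[M]\ :\ \E\big|\E[x_j\mid\hat\phi_1(x)]\big|\ge\tfrac12\Big\}.
\]
By Pinsker's inequality, $I(x_j;\hat\phi_1(x))\ge1/8$ for $j\in\mathcal L$.
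The coordinates of $x$ are independent, so
\[
\sum_jI(x_j;\hat\phi_1(x))\le I(x;\hat\phi_1(x))\le\sqrt M/8 .
\]
Thus $|\mathcal L|\le\sqrt M$.
If $k$ were independent of the videos, the event $k\in\mathcal L$ would have probability at most $M^{-1/2}$.
Data processing therefore gives Fano's inequality in the form
\[
\Pr[k\in\mathcal L]\le\frac{I+\ln2}{\frac12\ln M}\le\frac12 ,
\]
where we used $M\ge256$.

With probability at least $1/4$, the experts are diverse and $k\notin\mathcal L$.
So there are fixed values of $k$ and the signs for which the experts are diverse and $\Pr[k\notin\mathcal L]\ge1/4$.
When $k\notin\mathcal L$, a policy with mean action $b(\hat\phi_1(x))\in[-1,1]$ has
\[
J=\frac12+\frac\alpha2\,\E\big[x_k\,b(\hat\phi_1(x))\big]\le\frac12+\frac\alpha4=J^*-\frac\alpha4 .
\]
This proves the theorem. \qed

\section{Proofs for Policy Optimization}
\label{app:rl}

We prove Theorem~\ref{thm:rl}.
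Renaming labels does not change the class of policies $\pi\circ\hat\phi$, so in the analysis we take each $\sigma_h$ to be the identity.
Let $\hat s_h=\hat\phi_h(x_h)$ for $h\in[H]$, and let $\hat s_{H+1}=1$.
Add a level $0$ with a single label, a single action and reward zero, whose transition draws the first frame.
Call $o_h=(r_h,\hat s_{h+1})$ the outcome at level $h$.

Let $\mu_h^\pi$ be the law of $(\hat s_h,a_h,o_h)$ under $\pi\circ\hat\phi$.
A \emph{model} $F$ is a collection of outcome laws $F_h(\cdot\mid i,a)$ for $0\le h\le H$, with reward zero at level $0$.
It defines a tabular MDP, in which $\pi$ has value $J_F(\pi)$.
The error of $F$ under $\pi$ is
\[
\cE_h(F,\pi)=\sum_{i,a,o}\big|\mu_h^\pi(i,a,o)-\mu_h^\pi(i,a)F_h(o\mid i,a)\big| .
\]
Let $V_h$ be the value function of $\pi$ in $F$, with $V_{H+1}=0$.
Telescoping in the real environment gives
\[
J(\pi\circ\hat\phi)-J_F(\pi)=\sum_{h=0}^H\E\big[r_h+V_{h+1}(\hat s_{h+1})-V_h(\hat s_h)\big].
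\]
By the Bellman equation in $F$, term $h$ is the sum of $r+V_{h+1}(i')\in[0,H]$ against the signed weights that appear in $\cE_h$, where $o=(r,i')$. Hence
\begin{equation}
\label{eq:sim}
|J(\pi\circ\hat\phi)-J_F(\pi)|\le H\sum_{h=0}^H\cE_h(F,\pi).
\end{equation}

\begin{lemma}
\label{lem:model}
There is a model $F^*$ with $\cE_h(F^*,\pi)\le6\zeta$ for all $h$ and $\pi$.
\end{lemma}

\begin{proof}
At level $0$, use the true law of $\hat s_1$.
Now fix $h\in[H]$, and let $Q$ and $c$ be as in Lemma~\ref{lem:conf}.

The vector $v(s)=\sum_{s'}p(s,s')$ lists the experts' probabilities of visiting $s$. It is the coordinatewise largest element of $K_s$.
Suppose $\dist(bK_s,b'K_i)=D$ with $b,b'\ge0$.
Then $bv(s)$ is within distance $D$ of a vector that lies coordinatewise below $b'v(i)$.
So the positive part of $bv(s)-b'v(i)$ has norm at most $D$, and by symmetry so does the negative part.
Thus $\|bv(s)-b'v(i)\|\le2D$.
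Assumption~\ref{ass:div}, applied to $f=b\one\{s_h=s\}-b'\one\{s_h=i\}$, gives $|b\nu_h^\pi(s)-b'\nu_h^\pi(i)|\le2\sqrt\kappa D$.
By Lemma~\ref{lem:conf}, for every latent policy $\pi$,
\begin{equation}
\label{eq:mix}
\sum_{s,i}\big|Q(s,i)\nu_h^\pi(s)-c(s,i)\nu_h^\pi(i)\big|\le52S^3\sqrt\kappa\,\egen\le\zeta .
\end{equation}

Let $\theta(\cdot\mid i)$ be the distribution proportional to $c(\cdot,i)$.
Define a kernel $\Theta$ from labels to pairs $(s,e)$ as follows.
Given $i$, draw $s\sim\theta(\cdot\mid i)$, and then draw $e$ from its law conditioned on $\hat\phi_h(O_h(s,e))=i$.
Where these distributions are undefined, fix them arbitrarily.
The kernel $\Theta$ does not depend on the policy.

Let $\chi$ and $\chi'$ be the laws of $(\hat s_h,s_h,e)$ under $\pi\circ\hat\phi$ and under the latent policy $\pi$, respectively.
Let $\chi_1$ and $\chi_1'$ be their first marginals.
Under $\chi'$, the pair $(i,s)$ has probability $Q(s,i)\nu_h^\pi(s)$, and the conditional law of $e$ is the one used in $\Theta$.
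The measure $c(s,i)\nu_h^\pi(i)$ is the product of its marginal in $i$ and $\theta(s\mid i)$.
By \eqref{eq:mix}, that marginal is within $\zeta$ of $\chi_1'$ in $\ell_1$.
Using \eqref{eq:mix} once more, we get $\|\chi'-\chi_1'\otimes\Theta\|_1\le2\zeta$.
Theorem~\ref{thm:div} gives $\|\chi_1-\chi_1'\|_1\le\|\chi-\chi'\|_1\le2\zeta$. Therefore
\[
\|\chi-\chi_1\otimes\Theta\|_1\le6\zeta .
\]

Under $\pi\circ\hat\phi$, the action depends only on $\hat s_h$, and the law of the outcome depends only on $(s_h,e,a_h)$.
Let $F_h^*(\cdot\mid i,a)$ be the law of the outcome when $(s_h,e)\sim\Theta(\cdot\mid i)$ and $a_h=a$.
Drawing the action and the outcome maps $\chi$ to $\mu_h^\pi(i,a,o)$, and maps $\chi_1\otimes\Theta$ to $\mu_h^\pi(i,a)F_h^*(o\mid i,a)$.
A Markov kernel does not increase $\ell_1$ distance, which proves the lemma.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:rl}]
Let $\eta=\epsilon/(100H^2SA)\ge\zeta$, and let $k_0=\lfloor(H+1)SA\log_2(1/\eta)\rfloor+1$.

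\emph{The algorithm.}
In round $k=1,\dots,k_0$, call a model $F$ \emph{consistent} if $\hat\cE_h(F,\pi^j)\le8\eta$ for all $h$ and all $j<k$.
Here $\hat\cE_h$ is computed from the empirical version of $\mu_h^{\pi^j}$.
Choose $(F^k,\pi^k)$ to maximize $J_F(\pi)$ over consistent models and all policies.
Run $\pi^k\circ\hat\phi$ for $\lceil c\,(S^2A+\ln(Hk_0/\delta))/\eta^2\rceil$ episodes, where $c$ is a large universal constant.
At the end, return the policy with the highest empirical return.

\emph{Estimation.}
Each $\mu_h^{\pi}$ has at most $2S^2A$ atoms.
Apply Hoeffding's inequality with a union bound over sets of atoms, levels and rounds.
With probability at least $1-\delta$, every empirical law is within $\eta$ of the true one in $\ell_1$.
On this event $|\hat\cE_h-\cE_h|\le2\eta$ for all models, and every empirical return is accurate to $H\eta$.
By Lemma~\ref{lem:model}, $F^*$ is always consistent.
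Also $\cE_h(F^k,\pi^j)\le10\eta$ for all $j<k$.

\emph{A good round.}
Let $w_k(h,i,a)=\max\{\eta,\ \max_{j<k}\mu_h^{\pi^j}(i,a)\}$.
This number lies in $[\eta,1]$ and is nondecreasing in $k$, so it can double at most $\log_2(1/\eta)$ times.
There are at most $(H+1)SA$ triples $(h,i,a)$.
By the choice of $k_0$, some round $k$ has $\mu_h^{\pi^k}(i,a)\le2w_k(h,i,a)$ for all of them.

For this $k$, let $D_h(i,a)=\|F_h^k(\cdot\mid i,a)-F_h^*(\cdot\mid i,a)\|_1\le2$.
For every $j<k$,
\[
\mu_h^{\pi^j}(i,a)\,D_h(i,a)\le\cE_h(F^k,\pi^j)+\cE_h(F^*,\pi^j)\le16\eta .
\]
Hence $w_k(h,i,a)D_h(i,a)\le16\eta$, and
\[
\cE_h(F^k,\pi^k)\le\cE_h(F^*,\pi^k)+\sum_{i,a}\mu_h^{\pi^k}(i,a)D_h(i,a)\le38SA\eta .
\]

\emph{The value.}
Let $\pi^*$ be an optimal latent policy.
We use \eqref{eq:sim}, then the choice of $(F^k,\pi^k)$, then \eqref{eq:sim} again, and finally Theorem~\ref{thm:div}:
\begin{align*}
J(\pi^k\circ\hat\phi)&\ge J_{F^k}(\pi^k)-76H^2SA\eta\\
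&\ge J_{F^*}(\pi^*)-76H^2SA\eta\\
&\ge J(\pi^*\circ\hat\phi)-88H^2SA\eta\\
&\ge J^*-89H^2SA\eta .
\end{align*}
Selecting by empirical return loses at most a further $2H\eta$, so the returned policy is $\epsilon$-optimal.
The number of episodes is $\tilde O(HSA\cdot S^2A/\eta^2)=\tilde O(H^5S^5A^4/\epsilon^2)$.
\end{proof}

\end{document}
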